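# Inference on Average Treatment Effects with an Orthogonal Double-Index Propensity Score

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider confidence intervals for the average treatment effect when confounding is controlled through two linear indices of the covariates, as with the double-index propensity score. If one index is correct, the other can be arbitrary without harming consistency. We ask whether this freedom can always be used to cancel the first-order effect of errors in the correct index, and show that it can. An orthogonalizing second index exists for every covariate density with finite variance, and $2K$ additional covariates achieve accuracy of order $K^{-1/2}$ in any dimension. This leads to an estimator that learns two indices from a vanishing fraction of the data, stratifies the remaining subjects on them, and computes the standard error as if they were known. Its intervals are uniformly valid when either the propensity score or the outcome regression follows an $s$-sparse single-index model with an unknown link, for $s\log p$ up to $n^{1/3}$ apart from logarithms. Neither the other nuisance function nor the limit of any fit to it needs to be sparse, and no minimum signal is required. The estimator is efficient when both models hold. No rule for choosing a single index from such a pilot sample gives root-$n$ consistent stratification over these models.

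## 1. Introduction

Observational studies often control for a long vector of covariates $X$ by reducing it to one or two scores. The usual choices are the propensity score (PS; Rosenbaum and Rubin, 1983) and the prognostic score (Hansen, 2008). Adjusting for both is consistent for the average treatment effect (ATE) if either is correctly modeled (Hu, Follmann, and Qin, 2012; Antonelli et al., 2018). Cheng et al. (2020) developed this idea into the double-index propensity score (DiPS), which smooths the treatment indicator over the linear predictors of two regularized working models. They showed that inverse probability weighting (IPW) by the DiPS is doubly robust without an augmentation term.

Inference is harder than consistency. When only one working model is right, the error in its fitted index enters the estimator at first order, as is familiar for estimated scores (Hahn and Ridder, 2013; Abadie and Imbens, 2016). Cheng et al. handle this term by an oracle property and resampling. Their argument needs both working models to have limits of fixed sparsity. They leave open uniform inference, growing sparsity, and dimensions $p$ beyond the sample size $n$.

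We start from a redundancy in the double index: if the first index is correct, adjustment is unbiased whatever the second may be. Can the second index always be chosen so that the first-order term disappears? This requires solving $p-2$ nonlinear equations that involve a nonparametric regression on the unknown index. We show that a solution always exists, as does a sparse approximate solution whose size does not depend on $p$. Sparsity of the second index therefore does not have to be assumed. We use this to obtain doubly robust confidence intervals from plain stratification on two scores fixed in a pilot sample, and we show that one score is not enough.

Choosing a misspecified nuisance fit to cancel the error in the other fit is the idea behind bias-reduced and calibrated estimation (Vermeulen and Vansteelandt, 2015; Smucler, Rotnitzky, and Robins, 2019; Tan, 2020). This is the closest earlier work. It concerns augmented estimators with known links and, in high dimensions, assumes that the misspecified fit has a sparse or approximately sparse limit. Athey, Imbens, and Wager (2018), Liu, Wang, and Wang (2023), and Wang and Shah (2024) leave one nuisance function unrestricted, but use known links and balance all $p$ covariates in the analysis sample. Methods for general function classes also work with the full covariates (Hirshberg and Wager, 2021; Gu et al., 2026). Doubly robust inference through regressions on fitted scores rests on conditions that link the fitted and true nuisance functions (Benkeser et al., 2017; Bonvini et al., 2024; van der Laan, Luedtke, and Carone, 2024). Smoothing alone does not remove the first-order term in index models, as Section 5.2 illustrates. We know of no earlier method that gives valid intervals from two pilot-fitted linear scores when the links are unknown and the misspecified side is not sparse.

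Some of our tools come from elsewhere. The unweighted form of our equation is used to fit correctly specified monotone single-index models (Kalai and Sastry, 2009; Balabdaoui, Groeneboom, and Hendrickx, 2019). The topological fact behind its exact solution is the simplest case of a lemma underlying the center transversal theorem (Živaljević and Vrećica, 1990; Dol'nikov, 1992). Our sparse solution uses a fixed point, as do constructions of calibrated forecasts (Foster and Hart, 2021). Setting aside a pilot sample to fit a score follows Aikens, Greaves, and Baiocchi (2020).

Section 2 describes the method and Section 3 gives its properties. Standard errors are treated in Section 4, examples in Section 5, and limitations in Section 6. Regularity conditions and complete proofs are in Web Appendices A and B.

## 2. Method

### 2.1 Notations and Problem Setup

We observe $n$ independent copies of $(Y,T,X)$, where $Y$ is a bounded outcome, $T\in\{0,1\}$, and $X\in\mathbb R^p$ with $p\ge2$. The law and $p$ may change with $n$. Under consistency, positivity, and no unmeasured confounding, the ATE is
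$$\Delta=\theta_1-\theta_0,\qquad \theta_k=E\{E(Y\mid X,T=k)\}.$$

As with the DiPS, each arm has its own pair of indices. We fix an arm $k$, usually drop it from the notation, and write
$$D=I(T=k),\qquad \pi(x)=P(D=1\mid X=x),\qquad \mu(x)=E(Y\mid X=x,D=1).$$
For a subspace $V\subseteq\mathbb R^p$, let $X_V$ be the orthogonal projection of $X$ on $V$, and put
$$\pi_V=P(D=1\mid X_V),\qquad \mu_V=E(Y\mid X_V,D=1),\qquad \psi(V)=E(DY/\pi_V)=E(\mu_V).$$
When $V$ is spanned by two index vectors, $\pi_V$ is the population DiPS and $\psi(V)$ is the target of weighting by it. The residuals
$$R_V^\mu=D(Y-\mu_V),\qquad R_V^\pi=D/\pi_V-1$$
have mean zero given $X_V$. Conditioning on $X$ gives two expressions for the bias:
$$\psi(V)-\theta=-E\{R_V^\mu/\pi(X)\}=E\{R_V^\pi\,\mu(X)\}.\tag{1}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_P$ for the $L^2(P)$ norm. Population expectations hold fitted quantities fixed. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on the constant $L$ of Web Appendix A.

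### 2.2 Single-Index Models for Nuisance Functions

Let $\mathcal G$ be the class of twice continuously differentiable $g:\mathbb R\to[0,1]$ with $|g'|,|g''|\le L$ everywhere and $g'\ge1/L$ on $[-1,1]$. Let $\mathcal G_\pi$ contain its members with values in $[1/L,1-1/L]$. The working models are
$$\mathcal M_\pi:\ \pi(x)=g(\alpha^\top x),\ g\in\mathcal G_\pi;\qquad \mathcal M_\mu:\ \mu(x)=f(\beta^\top x),\ f\in\mathcal G.$$
The vectors $\alpha$ and $\beta$ have norm at most one and at most $s$ nonzero entries. They may be small, parallel, or zero, and the links are unknown.

Split the data into two pilot samples, each of size $m\le n/4$, and a main sample of size $N=n-2m$. Define
$$r=m^{-1/5}+\{s\log(pn)/m\}^{1/4},\qquad K=\lceil s/r^2\rceil.\tag{2}$$
On the first pilot sample, obtain $(\hat g,\hat\alpha)$ and $(\hat f,\hat\beta)$ by minimizing
$$\sum_i\{D_i-g(\alpha^\top X_i)\}^2\quad\text{and}\quad\sum_iD_i\{Y_i-f(\beta^\top X_i)\}^2$$
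over finite nets of the models. The mesh is $1/m$ for the index vectors. For the links it is $m^{-2/5}$ in the supremum norm on $[-\log n,\log n]$. Throughout, a net is a smallest subset that attains the stated mesh.

### 2.3 Choice of the Two Indices

Suppose that $\mathcal M_\pi$ holds and $\hat\alpha\in V$. Expanding $1/\pi$ in (1) suggests that the error in $\hat\alpha$ enters the bias through the loading vector
$$A(V)=E\left\{\frac{\hat g'(\hat\alpha^\top X)}{\hat g(\hat\alpha^\top X)^2}\,R_V^\mu X\right\}.$$
Under $\mathcal M_\mu$ with $\hat\beta\in V$, the corresponding vector is
$$B(V)=E\{\hat f'(\hat\beta^\top X)\,R_V^\pi X\}.$$
Index errors are $2s$-sparse, so we measure loadings by
$$\|z\|_*=\max\{u^\top z:\ \|u\|\le1,\ u\text{ has at most }2s\text{ nonzero entries}\}.$$

For an $s$-sparse vector $a$, fix an orthonormal basis of $a^\perp$ made of the coordinate vectors outside the support of $a$ and fewer than $s$ vectors inside it. Let $\mathcal V(a)$ consist of the spaces $\operatorname{span}(a,b)$, where $b$ ranges over a $1/m$-net of the unit vectors that combine at most $2K$ of these basis vectors. The candidates are $V_\circ=\operatorname{span}(\hat\alpha,\hat\beta)$ and the members of $\mathcal V(\hat\alpha)$ and $\mathcal V(\hat\beta)$.

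We estimate the loadings on the second pilot sample. For a candidate $V$, let $S\in\mathbb R^2$ be orthonormal coordinates of $X_V$, padded with zeros if $\dim V<2$. Cover $[-\log n,\log n]^2$ by a grid of squares of side $r$, and treat the rest of the plane as one cell. Estimate $\pi_V$ and $\mu_V$ by cell means, using $1/2$ for an empty mean and truncating the estimate of $\pi_V$ below at $1/L$. Sample averages then give $\hat A(V)$ and $\hat B(V)$.

The selected space $\hat V$ is defined as follows.

(a) If $\|\hat A(V_\circ)\|_*>r\log n$, minimize $\|\hat A(V)\|_*$ over $\mathcal V(\hat\alpha)$.

(b) Otherwise, if $\|\hat B(V_\circ)\|_*>r\log n$, minimize $\|\hat B(V)\|_*$ over $\mathcal V(\hat\beta)$.

(c) Otherwise, keep $V_\circ$.

The rule uses the fact that $A(V_\circ)$ has two meanings. It measures sensitivity to the PS index, and it is also a residual moment of the outcome model. If it is large, the outcome model is wrong and its index is free to be replaced. The same applies to $B(V_\circ)$ with the roles exchanged.

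### 2.4 Stratified IPW Estimator

Compute the coordinates $S_i$ of $X_{\hat V}$ for the subjects in the main sample. Order the subjects along a Hilbert curve that fills the smallest origin-centered square containing these points, breaking ties by label. Cut the list into consecutive strata $Q$ with sizes between $J=\lceil n^{1/4}\rceil$ and $2J$.

Let $\bar D_Q$ be the proportion of stratum $Q$ in arm $k$, and let $\bar Y_Q$ be the mean outcome of those subjects. The estimator is $\hat\Delta=\hat\theta_1-\hat\theta_0$, where
$$\hat\theta_k=\frac1N\sum_Q\sum_{i\in Q}\frac{D_iY_i}{\bar D_Q}=\sum_Q\frac{|Q|}{N}\,\bar Y_Q.\tag{3}$$
A stratum with $\bar D_Q=0$ contributes zero; the probability that one occurs tends to zero.

This is IPW with a piecewise constant DiPS. The weights are nonnegative and do not use the outcomes of the main sample. For each arm, only two linear functions of $X$ need to be recorded in that sample.

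## 3. Asymptotic Robustness and Efficiency Properties

The method depends on the minima in (a) and (b) being small. The following result guarantees this without either working model.

**Theorem 1.** *Suppose that $X$ has a Lebesgue density and finite second moments, $Y$ is bounded, and $\pi$ is bounded away from zero. Fix $a\in\mathbb R^p$ and a bounded measurable function $w$, and let $R_V$ denote either $R_V^\mu$ or $R_V^\pi$. For unit vectors $b\perp a$, define*
$$F(b)=E\{w(a^\top X)\,R_{\operatorname{span}(a,b)}\,X\},\qquad M=\sup_b\|F(b)\|.$$

*(i) There is a $b$ with $F(b)=0$.*

*(ii) Let $e_1,\dots,e_d$ be an orthonormal basis of $a^\perp$. For every integer $K\ge1$, some $b$ in the span of at most $2K$ of these vectors satisfies*
$$\max_j|e_j^\top F(b)|\le MK^{-1/2}.$$

*Proof sketch:* The residual is uncorrelated with both indices, so $F$ is a tangent vector field on the unit sphere of $a^\perp$. It is even, because $b$ and $-b$ define the same adjustment. A nowhere vanishing tangent field has degree one after normalization, whereas an even map has even degree. For (ii), we apply Brouwer's theorem to the map that soft-thresholds a loading vector and uses the result as the second index. Orthogonality forces the thresholded part of a fixed point to be negligible.

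The constant $M$ is at most $\|w\|_\infty\sup_V\|R_V\|_\infty\sup_{\|u\|=1}E|u^\top X|$, so the bound in (ii) is free of the dimension. Its order cannot be improved (Section 5.2).

One special case is of separate interest. Taking $a=0$, $w=1$, and $R_V=R_V^\pi$ gives a single linear score whose inverse probability weights reproduce the population mean of every covariate. Classical results on balancing through a linear score rely on ellipsoidal covariates (Rubin and Thomas, 1992) or on a correct PS model. Neither is needed for such a score to exist.

### 3.1 Robustness

Let $\mathcal P_n$ be the set of laws that satisfy the conditions in Web Appendix A and under which $\mathcal M_\pi$ or $\mathcal M_\mu$ holds in each arm. Put
$$\phi_{k,V}=D(Y-\mu_V)/\pi_V+\mu_V.$$
This variable has mean $\psi_k(V)$. After centering, it is the influence function for adjustment on a known $V$.

**Theorem 2.** *Suppose that*
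$$n^{1/2}r^3(\log n)^2\to0.\tag{4}$$
*For large $n$ and every law in $\mathcal P_n$, with probability at least $1-C/n$,*
$$|\psi_k(\hat V_k)-\theta_k|\le Cr^3(\log n)^2,\qquad k=0,1.\tag{5}$$
*Moreover, uniformly over $\mathcal P_n$, with the sum taken over the main sample,*
$$N^{1/2}(\hat\theta_k-\theta_k)=N^{-1/2}\sum_i\{\phi_{k,\hat V_k}(Y_i,T_i,X_i)-\psi_k(\hat V_k)\}+o_p(1).\tag{6}$$

*Proof sketch:* Up to logarithms, the correct index is estimated with error $r^2$ and the slope of its link with error $r$. The selection rule retains this index, and Theorem 1 makes its loading of order $r$. Both sources of bias are thus of order $r^3$. Stratification in two dimensions adds a negligible remainder.

With $m=\lfloor n/\log n\rfloor$, condition (4) holds whenever
$$s\log(pn)\le n^{1/3}/(\log n)^4.$$
This permits $p\gg n$. If $s$ is bounded and $p$ is polynomial in $n$, it suffices to take $m\asymp n^{5/6+\eta}$ for a small $\eta>0$.

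Expansion (6) has no contribution from estimating either index. In particular, the bias in (5) is smaller than the sampling error $m^{-1/2}$ of the pilot. The second index is necessary for this.

**Theorem 3.** *Let $p=s=2$ and let $L$ be sufficiently large. Consider any rule, possibly randomized, that maps $2m$ pilot observations to spaces $\tilde V_0,\tilde V_1$ of dimension at most one. For all large $m$, some law in $\mathcal P_n$ satisfies*
$$P\left\{|\psi_1(\tilde V_1)-\psi_0(\tilde V_0)-\Delta|\ge cm^{-1/2}\right\}\ge c,$$
*where $c>0$ does not depend on the rule or on $m$.*

By Lemma 4, the stratified estimator is within $O_p(n^{-1/2})$ of $\psi_1(\tilde V_1)-\psi_0(\tilde V_0)$. Hence stratification on one learned index is not uniformly root-$n$ consistent when $m=o(n)$.

### 3.2 Efficiency

For a function $h$ of $X$, write $\phi[h]=D(Y-h)/\pi+h$. The efficient influence function for $\theta_k$ is $\phi[\mu]-\theta_k$.

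**Theorem 4.** *Assume the conditions of Theorem 2 and $m=o(n)$.*

*(i) If both models hold in both arms, $\hat\Delta$ is asymptotically linear with the efficient influence function.*

*(ii) Suppose that $\mathcal M_\pi$ holds, and fix $C_0<\infty$. Then*
$$\operatorname{var}(\phi_{k,\hat V_k})\le\operatorname{var}(\phi[h])+o_p(1)$$
*uniformly over functions*
$$h(X)=h_0(\alpha^\top X)+\frac{g'(\alpha^\top X)}{1-\pi(X)}\,\zeta^\top X,$$
*where $\zeta$ is $s$-sparse and $\|\zeta\|$, $\|h_0\|_\infty$, and the Lipschitz constant of $h_0$ are at most $C_0$.*

The term involving $\zeta$ subtracts a linear combination of the likelihood scores for $\alpha$. This is the usual gain from estimating a PS, which appears as a projection in Theorem 2 of Cheng et al. (2020). Part (ii) shows that the second index recovers this gain although the PS index is never refitted on the main sample. The comparison covers, for example, IPW by an oracle who knows the link and the support and fits $\alpha$ by maximum likelihood, provided the projection coefficients stay bounded. It holds arm by arm, and we do not claim it for the difference.

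## 4. Standard Errors

No resampling is needed. For subject $i$ in stratum $Q$ of arm $k$, let
$$\hat\phi_{ki}=D_i(Y_i-\bar Y_Q)/\bar D_Q+\bar Y_Q,$$
and let $\hat\sigma^2$ be the sample variance of $\hat\phi_{1i}-\hat\phi_{0i}$ over the main sample. Write $\Phi$ for the standard normal distribution function.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\sup_{P\in\mathcal P_n}\sup_z\left|P\{N^{1/2}(\hat\Delta-\Delta)/\hat\sigma\le z\}-\Phi(z)\right|\to0.$$

The equation $F(b)=0$ may have many roots, so $\hat V_k$ and $\hat\sigma$ need not converge. This causes no difficulty, because the normal approximation holds conditionally on the pilot samples.

## 5. Examples

The examples are analytic; we report no simulations.

### 5.1 Non-Elliptical Covariates

Let $X=\Xi+W$, where $W\sim N(0,I_p)$ and $\Xi$ is independent of $W$ with any distribution on a ball of fixed radius. Suppose that condition (i) of Web Appendix A holds and that $\pi$ and $\mu$ are Lipschitz. Conditions (ii)–(iv) follow from the Gaussian component.

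For condition (v), observe that the law of $\Xi$ given $X_V=x$ is an exponential tilt by $x^\top\Xi-\|\Xi_V\|^2/2$. Since $\Xi$ is bounded, this law is Lipschitz in $x$ in total variation. Conditional means of bounded Lipschitz functions of $X$ are therefore Lipschitz. Applying this to $\pi$ and $\pi\mu$ gives (v). None of the constants depends on $p$, and the misspecified nuisance function may involve all $p$ covariates.

### 5.2 Normal Covariates

For $X\sim N(0,I_p)$ the orthogonalizing index is explicit. Let $\pi(x)=g(x_1)$ with $g$ increasing, and evaluate $A$ at the true link and index. If $V$ contains the first coordinate axis, Stein's identity shows that $A(V)$ is the projection on $V^\perp$ of
$$E\{(g'/g)(X_1)\,\nabla\mu(X)\}.$$
The second index should thus be this weighted average derivative. Outside the first coordinate, the within-arm least-squares slope is instead proportional to $E\{g(X_1)\nabla\mu(X)\}$.

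The two weights are linearly independent, since otherwise $1/g$ would be affine, bounded, and nonconstant. Take
$$\mu(x)=1/2+c_2(x_1)\sin x_2+c_3(x_1)\sin x_3,$$
with $(c_2,c_3)$ a small multiple of the basis dual to $(g'/g,\,g)$ in their span in $L^2(P)$. The orthogonalizing index is then $X_2$, whereas least squares selects $X_3$. Adding the least-squares index leaves the first-order term exactly as it was with the PS index alone.

To see that Theorem 1(ii) has the right order, let $\mu(x)=1/2+\sin(u^\top x)/4$. Here $u$ is a unit vector with $3K$ equal nonzero entries outside the first coordinate. Then $A(V)$ is $M$ times the projection of $u$ on $V^\perp$. An index with $2K$ nonzero entries misses one of these coordinates, and the loading there equals $M(3K)^{-1/2}$.

## 6. Discussion

The second index of the DiPS was introduced to improve efficiency and to protect consistency. We have shown that it can always be chosen to protect inference as well. A small pilot study can then reduce many covariates to two scores per arm, which the main study treats as fixed.

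This has costs. Balancing methods with known links tolerate sparsity of nearly $n^{1/2}$ and allow discrete covariates. We require sparsity below $n^{1/3}$, continuous covariates, and Lipschitz reduced regressions, and we do not claim that the exponent $1/3$ is optimal. The procedure also uses upper bounds for $s$ and $L$.

Finally, the searches over nets are exhaustive, so our results concern statistical rather than computational feasibility. The proofs use the initial fits only through their membership in the working models and the error bound (10), so any fits with these properties can be substituted. Whether an orthogonalizing index can be found in polynomial time for general covariates remains open.

## References

Abadie, A. and Imbens, G. W. (2016). Matching on the estimated propensity score. *Econometrica* 84, 781–807.

Aikens, R. C., Greaves, D., and Baiocchi, M. (2020). A pilot design for observational studies: Using abundant data thoughtfully. *Statistics in Medicine* 39, 4821–4840.

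Antonelli, J., Cefalu, M., Palmer, N., and Agniel, D. (2018). Doubly robust matching estimators for high dimensional confounding adjustment. *Biometrics* 74, 1171–1179.

Athey, S., Imbens, G. W., and Wager, S. (2018). Approximate residual balancing: Debiased inference of average treatment effects in high dimensions. *Journal of the Royal Statistical Society, Series B* 80, 597–623.

Balabdaoui, F., Groeneboom, P., and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scandinavian Journal of Statistics* 46, 517–544.

Benkeser, D., Carone, M., van der Laan, M. J., and Gilbert, P. B. (2017). Doubly robust nonparametric inference on the average treatment effect. *Biometrika* 104, 863–880.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cheng, D., Chakrabortty, A., Ananthakrishnan, A. N., and Cai, T. (2020). Estimating average treatment effects with a double-index propensity score. *Biometrics* 76, 767–777. arXiv:1702.01349.

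Dol'nikov, V. L. (1992). A generalization of the ham sandwich theorem. *Mathematical Notes* 52, 771–779.

Foster, D. P. and Hart, S. (2021). Forecast hedging and calibration. *Journal of Political Economy* 129, 3447–3490.

Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. *Econometrica* 81, 315–340.

Hansen, B. B. (2008). The prognostic analogue of the propensity score. *Biometrika* 95, 481–488.

Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Annals of Statistics* 49, 3206–3227.

Hu, Z., Follmann, D. A., and Qin, J. (2012). Semiparametric double balancing score estimation for incomplete data with ignorable missingness. *Journal of the American Statistical Association* 107, 247–257.

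Kalai, A. T. and Sastry, R. (2009). The Isotron algorithm: High-dimensional isotonic regression. In *Proceedings of the 22nd Conference on Learning Theory*.

Liu, L., Wang, X., and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Milnor, J. W. (1965). *Topology from the Differentiable Viewpoint*. University Press of Virginia.

Rosenbaum, P. R. and Rubin, D. B. (1983). The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 41–55.

Rubin, D. B. and Thomas, N. (1992). Affinely invariant matching methods with ellipsoidal distributions. *Annals of Statistics* 20, 1079–1093.

Sagan, H. (1994). *Space-Filling Curves*. Springer.

Smucler, E., Rotnitzky, A., and Robins, J. M. (2019). A unifying approach for doubly-robust $\ell_1$ regularized estimation of causal contrasts. arXiv:1904.03737.

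Tan, Z. (2020). Model-assisted inference for treatment effects using regularized calibrated estimation with high-dimensional data. *Annals of Statistics* 48, 811–837.

van der Laan, L., Luedtke, A., and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vermeulen, K. and Vansteelandt, S. (2015). Bias-reduced doubly robust estimation. *Journal of the American Statistical Association* 110, 1024–1036.

Wang, Y. and Shah, R. D. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Annals of Statistics* 52, 1978–2003.

Živaljević, R. T. and Vrećica, S. T. (1990). An extension of the ham sandwich theorem. *Bulletin of the London Mathematical Society* 22, 183–186.

## Web Appendix A: Regularity Conditions

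The following hold for a constant $L\ge4$ that does not depend on $n$ or $p$.

(i) $0\le Y\le1$, $\ 1/L\le\pi(X)\le1-1/L$, and $E\{\operatorname{var}(Y\mid X,T)\}\ge1/L$.

(ii) $X$ has a Lebesgue density, and $E\exp\{(u^\top X)^2/L^2\}\le2$ for every unit vector $u$.

(iii) For every unit vector $u$, the density of $u^\top X$ has total variation at most $L$.

(iv) For every orthonormal pair $u,u'$, the density of $(u^\top X,u'^\top X)$ is at least $1/L$ on the unit disc.

(v) In each arm and for every $V$ of dimension at most two, $\pi_V$ and $\mu_V$ are $L$-Lipschitz functions of $X_V$.

Theorem 1 uses only the conditions in its own statement.

## Web Appendix B: Derivations of Theorems 1–4

### Supporting Lemmas

Lemma 1 is a standard least-squares bound. Lemma 2 converts prediction error in a single-index model into errors in the index and the slope, uniformly over signal strengths. Lemma 3 controls the loadings, and Lemma 4 expands the stratified estimator for a fixed space. We write $\mathbb P_m$ for an average over a pilot sample.

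**Lemma 1.** *Let $U\in[0,1]$, $I\in\{0,1\}$, and $f_0(S)=E(U\mid S,I=1)$. Let $\mathcal F$ be a class of $[0,1]$-valued functions with a supremum-norm $1/m$-net of size at most $e^H$. Suppose that $\hat f$ minimizes $\mathbb P_m I\{U-f(S)\}^2$ over $\mathcal F$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$E\,I(\hat f-f_0)^2\le3\inf_{f\in\mathcal F}E\,I(f-f_0)^2+C(H+t)/m.$$

*Proof.* The excess loss $\ell_f=I\{(U-f)^2-(U-f_0)^2\}$ satisfies $|\ell_f|\le1$, $E\ell_f=E\,I(f-f_0)^2$, and $E\ell_f^2\le4E\ell_f$. Bernstein's inequality and a union bound give
$$|\mathbb P_m\ell_f-E\ell_f|\le\tfrac12E\ell_f+C(H+t)/m$$
on the net, with the stated probability. The bound extends to $\mathcal F$ at a cost of $C/m$. Now use $\mathbb P_m\ell_{\hat f}\le\mathbb P_m\ell_f$. ∎

**Lemma 2.** *Let $g,\hat g\in\mathcal G$, and let $\alpha,\hat\alpha$ be $s$-sparse vectors in the unit ball. Suppose that $\|g(\alpha^\top X)-\hat g(\hat\alpha^\top X)\|_P\le\epsilon$, where $\epsilon>0$ is sufficiently small in terms of $L$. There are $v\in\operatorname{span}(\hat\alpha)$ and $|\lambda|\le C$ such that $\|\alpha-v\|\le C\epsilon$ and, for every unit vector $u$,*
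$$E\left|\{g'(v^\top X)-\lambda\hat g'(\hat\alpha^\top X)\}\,u^\top X\right|\le C\epsilon^{1/2}\log(1/\epsilon).\tag{7}$$
*The vector $\delta=\lambda(\alpha-v)$ is $2s$-sparse, has norm at most $C\epsilon$, and satisfies*
$$E\left|g(\alpha^\top X)-g(v^\top X)-\hat g'(\hat\alpha^\top X)\,\delta^\top X\right|\le C\epsilon^{3/2}\log(1/\epsilon).\tag{8}$$

*Proof.* Let $v$ be the projection of $\alpha$ on $\operatorname{span}(\hat\alpha)$. Write $v=ae$ and $\hat\alpha=\hat ae$, where $e$ is a unit vector orthogonal to $\alpha-v$ and $\hat a\ge0$. Put $Z=e^\top X$ and $\eta=\|\alpha-v\|$.

We first bound $\eta$. If $\eta>0$, the prediction error equals $g(az+\eta y)-\hat g(\hat az)$ in the coordinates $z=e^\top x$ and $y=(\alpha-v)^\top x/\eta$. On the unit disc its derivative in $y$ is at least $\eta/L$. Integrating its square over $[-1/2,1/2]^2$ and using (iv) gives $\epsilon^2\ge\eta^2/(12L^3)$. Hence $\eta\le C\epsilon$.

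Next we treat the slope. Let
$$\chi(z)=g(az)-\hat g(\hat az),\qquad \kappa=\max(|a|,\hat a)\le1,\qquad \ell=\{\log(1/\epsilon)\}^{1/2}.$$
Then $E|\chi(Z)|\le C\epsilon$ and $|\chi''|\le2L\kappa^2$. We claim that some $|\lambda|\le C$ satisfies
$$E|g'(aZ)-\lambda\hat g'(\hat aZ)|\le C\epsilon^{1/2}\ell.\tag{9}$$
If $\kappa\le2L\epsilon^{1/2}$, take $\lambda=g'(0)/\hat g'(0)$. The integrand is then at most $C\kappa|Z|$, which gives (9).

Otherwise put $t=\epsilon^{1/2}/\kappa$, so that $\epsilon^{1/2}\le t\le1/(2L)$, and let $\rho=E|\chi'(Z)|$. Let $q$ be the density of $Z$ and $q_t(z)=\min\{q(z),q(z+t)\}$. Taylor's theorem gives
$$|\chi'(z)|\le\{|\chi(z+t)|+|\chi(z)|\}/t+L\kappa^2t,$$
and therefore $\int|\chi'|q_t\le C\epsilon/t+L\kappa^2t$.

By (iii), the nonnegative function $q-q_t$ has integral at most $Lt$. Truncating at $|z|=C\ell$ and using (ii) gives $\int|z|(q-q_t)\le Ct\ell$. The bound on $\chi''$ also gives $|\chi'(z)|\le\rho+C\kappa^2(1+|z|)$. Together these yield
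$$\rho\le C\epsilon/t+C\kappa^2t\ell+Lt\rho,$$
so $\rho\le C\kappa\epsilon^{1/2}\ell$.

Now $\chi'(z)=ag'(az)-\hat a\hat g'(\hat az)$, and $E|\hat g'(\hat aZ)|\ge c$ by (iv). Thus $\rho\ge c\hat a-L|a|$. For small $\epsilon$, the two bounds on $\rho$ force $|a|\ge c\kappa$. Dividing $\chi'$ by $a$ proves (9) with $\lambda=\hat a/a$.

The integrand in (9) is bounded, so truncating $u^\top X$ at $C\ell$ gives (7). Finally, expand $g(\alpha^\top X)$ about $v^\top X$. The quadratic remainder has expectation at most $C\eta^2$, and (7) applied to the linear term gives (8). ∎

**Lemma 3.** *Assume (4), let $n$ be large, and condition on the first pilot sample. Then*
$$\min_{V\in\mathcal V(\hat\alpha)}\|A(V)\|_*\le Cr,\qquad \min_{V\in\mathcal V(\hat\beta)}\|B(V)\|_*\le Cr.$$
*With probability at least $1-C/n$, every candidate $V$ satisfies*
$$\|\hat A(V)-A(V)\|_*+\|\hat B(V)-B(V)\|_*\le Cr.$$

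*Proof.* We use Theorem 1, whose proof below does not depend on the lemmas. Condition (ii) implies $\|E(UX)\|\le C\|U\|_P$ for every scalar variable $U$. The weights and residuals are bounded, so $M\le C$.

Theorem 1(ii) provides $V=\operatorname{span}(\hat\alpha,b)$ for which $A(V)\perp\hat\alpha$ and all coordinates of $A(V)$ in the basis of Section 2.3 are at most $CK^{-1/2}$ in absolute value. A $2s$-sparse vector is orthogonal to all but at most $3s$ of these basis vectors. Hence
$$\|A(V)\|_*\le C(s/K)^{1/2}\le Cr.$$

To pass to the net, let $V'=\operatorname{span}(\hat\alpha,b')$ with $\|b-b'\|\le1/m$. Work with the inner product $\langle U,U'\rangle=E(DUU')$, and let $\Pi$ and $\Pi'$ project on functions of $X_V$ and $X_{V'}$. Thus $\mu_V=\Pi Y$ and $\mu_{V'}=\Pi'Y$. By (ii) and (v), replacing the argument $b^\top X$ of $\mu_V$ by $b'^\top X$ changes it by at most $C/m$ in norm. Therefore $\mu_V-\Pi'\mu_V$ has norm at most $C/m$, and likewise $\mu_{V'}-\Pi\mu_{V'}$. It follows that
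$$E\,D(\mu_V-\mu_{V'})^2=\langle Y-\mu_V,\mu_{V'}-\Pi\mu_{V'}\rangle+\langle Y-\mu_{V'},\mu_V-\Pi'\mu_V\rangle\le C/m.$$
Thus $\|A(V)-A(V')\|\le Cm^{-1/2}\le Cr$. The argument for $B$ is the same, with response $D$, the unweighted inner product, and $\pi_V\ge1/L$.

For the second assertion, (4) implies $r\le1$ and $m\ge n^{5/6}$ for large $n$. The logarithm of the number of candidates is at most $CK\log(pn)\le Cmr^2$. The number $\Gamma$ of histogram cells satisfies
$$\Gamma\log m\le C(\log n)^3r^{-2}\le Cmr^2.$$
By (ii) and (v), step functions approximate $\pi_V$ and $\mu_V$ within $Cr$ in $L^2(P)$. Lemma 1 and a union bound show that all the histogram estimates have error at most $Cr$, with probability at least $1-C/n$. Substituting them in the population loadings changes those loadings by at most $Cr$.

It remains to replace expectations by sample averages. The sampling error in $\hat A(V)$ is affine in the $\Gamma$ fitted values of $\mu_V$, which lie in $[0,1]$. The error in $\hat B(V)$ is affine in the reciprocals of the fitted values of $\pi_V$, which lie in $[1,L]$. It therefore suffices to consider the $2^\Gamma$ extreme choices.

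Up to a factor of two, $\|\cdot\|_*$ is a maximum over at most $(5p)^{2s}$ unit vectors. For each such vector, candidate, and extreme choice, we have an average of independent centered sub-Gaussian variables. A union bound gives an error of at most
$$C\left[\{\Gamma+K\log(pn)\}/m\right]^{1/2}\le Cr$$
with probability at least $1-C/n$. ∎

**Lemma 4.** *Let the strata be formed from a fixed $V$ of dimension at most two. Uniformly over $V$ and over laws satisfying Web Appendix A,*
$$\hat\theta=\frac1N\sum_i\phi_{V,i}+o_p(N^{-1/2}),\qquad \frac1N\sum_i(\hat\phi_i-\phi_{V,i})^2=o_p(1).$$

*Proof.* The Hilbert curve is a surjection $H:[0,1]\to[0,1]^2$ with $\|H(t)-H(t')\|^2\le C|t-t'|$ (Sagan, 1994). Subjects are ordered by their first preimage under the rescaled curve. Let $d_Q$ be the diameter of stratum $Q$, and let $\varrho=\max_i\|S_i\|_\infty$. The strata occupy parameter intervals with disjoint interiors, so
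$$\sum_Qd_Q^2\le C\varrho^2.$$
By (ii), $\varrho^2=O_p(\log n)$.

Condition on all the $S_i$. Write $\pi_i$ and $\mu_i$ for the values of $\pi_V$ and $\mu_V$, and $\bar\pi_Q$ and $\bar\mu_Q$ for their stratum averages. By Hoeffding's inequality, the event $\mathcal E$ that every $\bar D_Q\ge1/(2L)$ has probability at least $1-Ne^{-cJ}$. On this event,
$$\hat\theta-\frac1N\sum_i\phi_{V,i}=\frac1N\sum_Q\frac{\upsilon_Q+\xi_Q}{\bar D_Q}+\frac1N\sum_Q\sum_{i\in Q}D_i(Y_i-\mu_i)\left(\frac1{\bar D_Q}-\frac1{\pi_i}\right),$$
where
$$\upsilon_Q=\sum_{i\in Q}(\pi_i-\bar\pi_Q)(\mu_i-\bar\mu_Q),\qquad \xi_Q=\sum_{i\in Q}(D_i-\pi_i)(\mu_i-\bar\mu_Q).$$

By (v), $|\upsilon_Q|\le CJd_Q^2$, so these terms contribute at most $CJ\varrho^2/N$. The $\xi_Q$ are independent and centered, with variances at most $CJd_Q^2$. Hence $N^{-1}\sum_Q\xi_Q/\bar\pi_Q$ has standard deviation at most $CJ^{1/2}\varrho/N$. Since $\operatorname{var}(\bar D_Q)\le1/J$, the Cauchy–Schwarz inequality gives
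$$E\left\{\frac{I(\mathcal E)}N\sum_Q|\xi_Q|\left|\frac1{\bar D_Q}-\frac1{\bar\pi_Q}\right|\right\}\le\frac CN\sum_Qd_Q\le\frac{C\varrho}{(NJ)^{1/2}}.$$
All three bounds are $o_p(N^{-1/2})$.

On $\mathcal E$, condition (v) and the variances of the stratum means also give
$$\frac1N\sum_Q\sum_{i\in Q}\{(\bar D_Q-\pi_i)^2+(\bar Y_Q-\mu_i)^2\}=O_p(J^{-1}+J\varrho^2/N)=o_p(1).$$
This proves the second assertion. It also shows that the last sum in the decomposition, which is centered given all $(S_i,D_i)$, has conditional variance $o_p(N^{-1})$. ∎

### Main Results

**Proof of Theorem 1.** Since $E(R_V\mid X_V)=0$, we have $F(b)\perp a$ and $F(b)\perp b$. Also $F(-b)=F(b)$. If $d=1$, orthogonality alone gives $F=0$, so assume $d\ge2$.

*Continuity.* Let $b_j\to b$ and $V=\operatorname{span}(a,b)$. Choose orthogonal matrices $O_j\to I_p$ with $O_ja=a$ and $O_jb=b_j$. Let $q_0$ be the density of $X$, and put $q_1=q_0\pi$ and $q_2=q_0\pi\mu$. The functions $q_{lj}(x)=q_l(O_jx)$ converge to $q_l$ in $L^1$. So do their marginals $\bar q_{lj}(x_V)$, obtained by integrating over $V^\perp$.

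A change of variables gives
$$O_j^\top F(b_j)=\int x\,w(a^\top x)\,h_j(x)\,dx,$$
where, for $R^\mu$ and $R^\pi$ respectively,
$$h_j=q_{2j}-q_{1j}\frac{\bar q_{2j}}{\bar q_{1j}}\qquad\text{or}\qquad h_j=q_{1j}\frac{\bar q_{0j}}{\bar q_{1j}}-q_{0j}.$$
Define $h$ in the same way from the $q_l$. With the convention $0/0=1$, the ratios are uniformly bounded. Every subsequence has a further subsequence along which they converge almost everywhere on $\{\bar q_1>0\}$. Dominated convergence therefore gives $h_j\to h$ in $L^1$.

Since $|h_j|\le Cq_{0j}$, the integrals $\int\|x\|^2|h_j-h|$ are bounded. The Cauchy–Schwarz inequality now gives $F(b_j)\to F(b)$.

*Part (i).* Suppose that $F$ never vanishes. Then $G=F/\|F\|$ is an even map from the unit sphere of $a^\perp$ to itself. It is homotopic to the identity through $(1-t^2)^{1/2}b+tG(b)$, $0\le t\le1$, so its degree modulo two is one.

On the other hand, symmetrizing and normalizing a close smooth approximation of $G$ gives a smooth even map homotopic to it. The degree modulo two is the parity of the number of preimages of a regular value (Milnor, 1965, Section 4). These preimages come in antipodal pairs, so the degree modulo two is zero. This is a contradiction.

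*Part (ii).* Identify $a^\perp$ with $\mathbb R^d$ through the given basis. By (i), we may assume $d>2K$ and $M>0$. Put $\tau=MK^{-1/2}$ and define the soft threshold
$$\mathcal S(z)_j=\operatorname{sign}(z_j)(|z_j|-\tau)_+.$$
If $\|z\|\le M$, then $\mathcal S(z)$ has fewer than $K$ nonzero entries. For $\eta>0$, the vector
$$y_\eta(z)=\mathcal S(z)+\eta(e_1+\dots+e_K)$$
is therefore nonzero and has fewer than $2K$ nonzero entries.

The map $z\mapsto F\{y_\eta(z)/\|y_\eta(z)\|\}$ is continuous from the closed ball of radius $M$ to itself. By Brouwer's theorem it has a fixed point $z$. Orthogonality gives
$$0=z^\top y_\eta(z)\ge\tau\|\mathcal S(z)\|_1-\eta MK^{1/2},$$
so $\|z\|_\infty\le\tau+\eta K$. Thus $b_\eta=y_\eta(z)/\|y_\eta(z)\|$ is a $2K$-sparse unit vector with $\|F(b_\eta)\|_\infty\le\tau+\eta K$. The set of $2K$-sparse unit vectors is compact, and letting $\eta\to0$ completes the proof. ∎

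**Proof of Theorem 2.** Consider functions on an interval of length $\Lambda\ge1$ whose values and first two derivatives are bounded. Their supremum-norm entropy at scale $\eta$ is at most $C\Lambda\eta^{-1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The nets of Section 2.2 therefore have log-cardinality at most $C\{m^{1/5}\log n+s\log(pn)\}$. By (ii), they approximate a correct model within $Cm^{-2/5}$ in $L^2(P)$.

Put $\epsilon=Cr^2(\log n)^{1/2}$. By Lemma 1 and positivity, with probability at least $1-C/n$,
$$\|\hat g(\hat\alpha^\top X)-\pi\|_P\le\epsilon\ \text{ under }\mathcal M_\pi,\qquad \|\hat f(\hat\beta^\top X)-\mu\|_P\le\epsilon\ \text{ under }\mathcal M_\mu.\tag{10}$$
Work on this event and that of Lemma 3. For large $n$ we have $\epsilon\le r$.

*Suppose that $\mathcal M_\pi$ holds.* Write $\hat\pi=\hat g(\hat\alpha^\top X)$. Since $\pi_{V_\circ}$ is the best approximation to $\pi$ by a function of $X_{V_\circ}$,
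$$\|B(V_\circ)\|\le C\|\pi-\pi_{V_\circ}\|_P\le C\|\pi-\hat\pi\|_P\le C\epsilon.$$
Hence $\|\hat B(V_\circ)\|_*\le Cr<r\log n$, and case (b) does not occur. In both (a) and (c), we have $\hat\alpha\in\hat V$, and Lemma 3 gives
$$\|A(\hat V)\|_*\le Cr\log n.\tag{11}$$

Now use the identity
$$-\frac1\pi=-\frac2{\hat\pi}+\frac\pi{\hat\pi^2}-\frac{(\pi-\hat\pi)^2}{\pi\hat\pi^2}.$$
The residual $R^\mu_{\hat V}$ is bounded and orthogonal to every function of $\hat\alpha^\top X$. Equations (1) and (8) therefore give
$$\psi(\hat V)-\theta=E\left(R^\mu_{\hat V}\frac{\pi}{\hat\pi^2}\right)+O(\epsilon^2)=\delta^\top A(\hat V)+O\{\epsilon^{3/2}\log(1/\epsilon)\}.$$
The vector $\delta$ is $2s$-sparse with norm at most $C\epsilon$, so (11) yields (5).

*Suppose that $\mathcal M_\mu$ holds.* The projection property of $\mu_{V_\circ}$ gives
$$\|A(V_\circ)\|\le C\{E\,D(\mu-\mu_{V_\circ})^2\}^{1/2}\le C\epsilon,$$
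so case (a) does not occur. In both (b) and (c), we have $\hat\beta\in\hat V$ and $\|B(\hat V)\|_*\le Cr\log n$. Apply Lemma 2 to $(f,\beta)$ and $(\hat f,\hat\beta)$, and use the second expression in (1). This gives
$$\psi(\hat V)-\theta=\delta^\top B(\hat V)+O\{\epsilon^{3/2}\log(1/\epsilon)\},$$
and (5) follows again.

Finally, $\hat V$ is independent of the main sample. Applying Lemma 4 conditionally on the pilot samples, and using (4) and (5), proves (6). ∎

**Proof of Theorem 3.** Let $X\sim N(0,I_2)$ and $g=1/4+\Phi/2$. Let $Y$ be binary, with conditional mean $1/2$ in arm 0, so that this arm has no bias for any $V$. For small $t,t'\ge0$, define $P_{t,t'}$ by setting, in arm 1,
$$\pi(x)=g(x_1/2+tx_2),\qquad \mu(x)=g(x_2)+t'g(x_1/2).$$
These laws belong to $\mathcal P_n$ for large $L$, by Section 5.1.

For $\gamma$ on the unit circle or equal to zero, let $\mathcal B(t,t',\gamma)$ be the bias $E\{(\pi/\pi_V-1)\mu\}$ with $V=\operatorname{span}(\gamma)$. Writing $\pi_V$ as a Gaussian integral shows that the derivatives of $\mathcal B$ in $t$ and $t'$ are jointly continuous in all arguments. At $t=t'=0$,
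$$\partial_{t'}\mathcal B=E\{\operatorname{var}(\pi\mid\gamma^\top X)/\pi_V\},$$
which is positive unless $\gamma=(\pm1,0)$. At those two points,
$$\partial_t\mathcal B=E\{(g'/g)(X_1/2)\}\,E\{X_2g(X_2)\}>0.$$
By compactness, the larger of the two absolute derivatives is bounded away from zero.

Take $t=m^{-1/2}$. For large $m$ and every $\gamma$, the absolute bias is then at least $ct$ under one of $P_{0,0}$, $P_{t,0}$, and $P_{0,t}$. For one of these laws, say $P$, the event $\mathcal E$ that the rule selects a $\gamma$ with absolute bias at least $ct$ under $P$ thus satisfies $P_{0,0}^{2m}(\mathcal E)\ge1/3$.

All the Bernoulli probabilities are bounded away from zero and one, so $\chi^2(P_{0,0}\,\|\,P)\le C/m$. The Cauchy–Schwarz inequality gives
$$1/9\le P_{0,0}^{2m}(\mathcal E)^2\le(1+C/m)^{2m}P^{2m}(\mathcal E),$$
which proves the claim. ∎

**Proof of Theorem 4.** Work on the event used for Theorem 2. If both models hold, then $\hat V=V_\circ$, and both $\|\pi_{\hat V}-\pi\|_P$ and $\|\mu_{\hat V}-\mu\|_P$ are at most $C\epsilon$. Hence $\|\phi_{\hat V}-\phi[\mu]\|_P\le C\epsilon$. Conditional Chebyshev's inequality lets us replace the summand in (6) by $\phi[\mu]-\theta$. Including the $2m=o(n)$ pilot observations changes the normalized sum by $o_p(1)$. This proves (i).

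For (ii), write $V=\hat V$ and $\omega=(1-\pi)/\pi$. Since $\hat\alpha\in V$, we have $\|\phi_V-\phi[\mu_V]\|_P\le C\epsilon$. For every square-integrable $h$,
$$\operatorname{var}(\phi[h])=\operatorname{var}(\phi[\mu])+E\{\omega(\mu-h)^2\}.$$
It therefore suffices to show that the cross term $E\{\omega(\mu-\mu_V)(\mu_V-h)\}$ tends to zero uniformly in $h$. This term equals
$$E\left[R_V^\mu\,\frac\omega\pi\,\{\mu_V-h_0(\alpha^\top X)\}\right]-E\left\{R_V^\mu\,\frac{g'(\alpha^\top X)}{\pi^2}\,\zeta^\top X\right\}.$$

Replace $\pi$ by $\hat\pi$, including inside $\omega$. Then replace $\alpha$ by the vector $v$ of Lemma 2, and $g'(v^\top X)$ by $\lambda\hat g'(\hat\alpha^\top X)$. By Lemma 2 and (10), the total change tends to zero. The first expectation becomes zero. The second becomes $\lambda\zeta^\top A(V)$, which is $O(r\log n)$ by (11). ∎

**Proof of Corollary 1.** Given the pilot samples, the variables $\phi_{1,\hat V_1}-\phi_{0,\hat V_0}$ in the main sample are independent, identically distributed, and bounded by $C$. Their coefficient on $Y$ is a function of $(X,T)$ with absolute value at least one. Their variance $\sigma^2$ is therefore at least $1/L$, by condition (i).

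The Berry–Esseen theorem applies conditionally, with error at most $CN^{-1/2}$. Chebyshev's inequality and the second assertion of Lemma 4 give $\hat\sigma^2-\sigma^2=o_p(1)$ uniformly over $\mathcal P_n$. Combining these facts with (6) completes the proof. ∎
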